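# Phase transitions in a voting model with many candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the voting model of Hisakado and Mori, each voter copies an earlier vote with probability $p\in(0,1)$ and otherwise votes independently. With two candidates, the convergence of the vote share has three phases, separated at $p=1/2$. We extend this result to arbitrary sets of candidates and show that the threshold depends on how the error is measured. For the supremum norm over any countable class of test functions, under a moment condition on one vote, the error is comparable to that of an independent sample with explicit weights. The constants do not depend on the candidates or the class. When the independent votes are uniform on the torus of dimension $d\ge2$, we determine the order of the expected Wasserstein cost $W_r^r$ for all $1\le r<\infty$ and all $p$. The threshold is $\min\{1-1/d,\ d/(d+r)\}$. We obtain exact constants for $d=r=2$ in all three phases, and for $r>d/(d-1)$ above the threshold and, if $d\ge3$, at the threshold. The proofs rest on a random matching theorem for atoms of arbitrary masses.

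## 1 Introduction

In the beauty contest described by Keynes [1], entrants are rewarded for agreeing with one another, so it is reasonable for them to imitate. Hisakado and Mori [2] modelled this with independent voters and copycats who choose between two candidates. Their main result, derived from a diffusion approximation, concerns the variance of the vote share after $t$ votes. It has order $t^{-1}$, $t^{-1}\log t$ or $t^{2p-2}$ according as the proportion $p$ of copycats is below, at or above $1/2$.

The two-candidate model is now well understood. Heyde [3] proved limit theorems in the three phases. The symmetric case is the elephant random walk [4]. For this walk the tails of the superdiffusive limit [5], optimal rates of Gaussian approximation [6] and local limit theorems [6, 7] are known.

A contest may have many candidates, and then one wants the error of the whole distribution of votes. In this generality the model is Simon's reinforcement scheme [8]. The closest earlier work is that of Bertoin [9]. He proved functional limit theorems for the empirical distribution function of votes in $[0,1]$, and the threshold is again $1/2$. Businger [10] and Bertoin [11] showed that heavy-tailed steps move the threshold of a reinforced random walk.

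In this paper we treat general sets of candidates. The threshold then moves even for bounded observables. There are three main results.

* Theorem 1 gives the order of the error for every norm defined by a countable class of test functions, under a moment condition on one vote. It identifies the threshold, and it contains the three orders of [2]. Corollary 1 makes it explicit for total variation on any countable set.
* Theorem 2 gives the phase diagram in every Wasserstein distance $W_r$, $r<\infty$, for uniform independent votes on a torus of dimension $d\ge2$. The threshold is $\min\{1-1/d,\ d/(d+r)\}$. A minority of copycats can therefore slow convergence when $r>d$, and a majority can leave its order unchanged when $d\ge3$ and $r<d$.
* Theorem 3 gives exact constants in part of this diagram. For example, at the critical point with $d=r=2$ the expected cost is asymptotic to $3(\log t)^2/(16\pi t)$.

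The last two results need a matching theorem for atoms of very unequal masses (Theorem 4). For equal masses, the planar rate is due to Ajtai, Komlós and Tusnády [14]. The quadratic constant was predicted in [15] and proved by Ambrosio, Stra and Trevisan [16]. Other planar exponents are treated in [17], and the existence of the constant for $d\ge3$ in [18]. Unequal masses occur in Huesmann's work on stationary random measures [19] and in the work of Coste and Goldman [20] on importance sampling. We know of no earlier two-sided estimate for arbitrary masses.

We borrow the decomposition of the votes into clusters from [9, 10, 12], the smoothing of atoms and the use of Poisson's equation from [15, 16], and Lipschitz truncation from [16, 21].

Section 2 defines the model. Section 3 computes moments of the number of followers of one voter. Sections 4 and 5 treat general norms and Wasserstein distances, and Section 6 concludes. The appendices prove the matching theorem.

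## 2 Model

Let $(\mathcal X,\mu)$ be a probability space. The points of $\mathcal X$ are the candidates, and $\mu$ describes their fundamental values. Fix $0<p<1$ and an integer $c\ge1$. Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$.

The first $c$ voters are independent voters. Each later voter is a copycat with probability $p$ and an independent voter otherwise. If voter $s$ is independent, the vote is $\xi_s$. A copycat repeats the vote of a uniformly chosen earlier voter. All these choices are independent. With two candidates this is the model of [2] with random initial votes. Prescribed initial votes are discussed at the end of Section 4.

Let $N_s=N_s(t)$ be the number of the first $t$ votes that originate from voter $s$, including that voter's own vote. We set $N_s=0$ if $s$ is a copycat. For $t\ge c$, the distribution of votes is
$$\nu_t=\frac1t\sum_{s\le t}N_s\,\delta_{\xi_s},\tag{1}$$
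and the vector $N=(N_s)$ is independent of $(\xi_s)$.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if this holds in both directions. Unless stated otherwise, constants depend only on $p$, $c$, the dimension and the exponents involved. We write $|\cdot|_a$ for the $\ell^a$ norm. Put
$$w_s=(t/s)^p,\qquad 1\le s\le t.$$
For $t\ge2$,
$$\sum_{s\le t}w_s^a\asymp t,\quad t\log t,\quad t^{pa}\qquad\text{for } pa<1,\quad pa=1,\quad pa>1\text{ respectively.}\tag{2}$$

## 3 Exact solutions for the followers of one voter

Later independent voters never add to $N_s$. Hence $N_s(t)$ follows the chain solved exactly in [2, Section 3], and rising factorials are again convenient. For $a>0$ put $(n)_a=\Gamma(n+a)/\Gamma(n)$, with $(0)_a=0$.

**Lemma 1.** *Let $\pi_s=1$ for $s\le c$ and $\pi_s=1-p$ for $s>c$. Then*
$$\mathbb E\,(N_s(t))_a=\pi_s\,\Gamma(1+a)\prod_{u=\max(s,c)}^{t-1}\Big(1+\frac{pa}u\Big).\tag{3}$$
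*In particular $\mathbb EN_s^a\asymp w_s^a$. For $s\ne s'$, the covariance of $(N_s)_a$ and $(N_{s'})_a$ is at most $0$.*

*Proof.* For $u\ge\max(s,c)$, voter $u+1$ increases $N_s$ by one with conditional probability $pN_s(u)/u$. Since $n\{(n+1)_a-(n)_a\}=a(n)_a$, this step multiplies the conditional mean of $(N_s)_a$ by $1+pa/u$. This proves (3).

Let $s<s'$. At most one of the two counts increases in a step. The mean of $(N_s)_a(N_{s'})_a$ is therefore multiplied by $1+2pa/u\le(1+pa/u)^2$, and it suffices to check the covariance at time $\max(s',c)$. If $s'\le c$, both counts are then constant. If $s'>c$, the mean of the product at time $s'$ is $(1-p)\Gamma(1+a)\,\mathbb E(N_s(s'-1))_a$, which is at most the product of the means. ∎

The next lemma is essentially known for $c=1$; see [9, 10, 13]. We include a proof to fix the constants.

**Lemma 2.** *Let $a>1$ and $Z_a(t)=\sum_sN_s^a$. If $pa=1$, then $Z_a(t)/(t\log t)\to(1-p)\Gamma(1+a)$ in $L^1$. If $pa>1$, then $Z_a(t)/t^{pa}$ converges in $L^1$ to a non-constant variable $L_a$, and*
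$$\mathbb EL_a=\frac{p(a-1)\,\Gamma(1+a)\,\Gamma(c+1)}{(pa-1)\,\Gamma(c+pa)}.$$
*If $p<1/2$, then $\mathbb EZ_2(t)\sim t/(1-2p)$.*

*Proof.* The sum $\hat Z(t)=\sum_s(N_s)_a$ satisfies
$$\mathbb E[\hat Z(u+1)\mid\text{past}]=(1+pa/u)\hat Z(u)+(1-p)\Gamma(1+a).$$
Put $b_t=\prod_{u=c}^{t-1}(1+pa/u)\sim t^{pa}\Gamma(c)/\Gamma(c+pa)$. For $pa\ne1$ the recursion gives
$$\mathbb E\hat Z(t)=kt+c\,(\Gamma(1+a)-k)\,b_t,\qquad k=\frac{(1-p)\Gamma(1+a)}{1-pa}.$$
For $pa=1$ it gives $\mathbb E\hat Z(t)\sim(1-p)\Gamma(1+a)\,t\log t$. The last claim of the lemma follows because $\hat Z=Z_2+t$ when $a=2$.

Let $pa\ge1$. Then $\mathbb E|\hat Z-Z_a|\lesssim\sum w_s^{a-1}=o(\sum w_s^a)$, so we may work with $\hat Z$. Lemma 1 gives $\operatorname{Var}\hat Z(t)\lesssim\sum w_s^{2a}\lesssim t^{2pa}$, which settles the case $pa=1$.

For $pa>1$, the ratio $\hat Z(t)/b_t$ is a submartingale bounded in $L^2$, so it converges in $L^1$. Given the first $c+1$ voters, its limit has mean $\hat Z(c+1)/b_{c+1}$ plus a constant. This is not constant, since $(2)_a\ne2(1)_a$. ∎

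General norms require more than power sums. Call $Q:[0,\infty)^t\to[0,\infty)$ a *gauge* if it is convex, positively homogeneous, invariant under permutations and nondecreasing in each coordinate.

**Lemma 3.** *For every gauge $Q$ and $1\le r<\infty$, we have $(\mathbb E\,Q(N)^r)^{1/r}\asymp Q(w)$. The constants depend only on $p,c,r$.*

*Proof.* Jensen's inequality and Lemma 1 give $\mathbb EQ(N)\ge Q(\mathbb EN)\gtrsim Q(w)$.

For the upper bound, fix $a\ge r$ with $pa>1$ and put
$$A_k=2^{-k}\sum_{2^k\le s<2^{k+1},\ s\le t}\frac{(N_s)_a}{w_s^a},\qquad A=\max_kA_k .$$
By Lemma 1 the summands have bounded second moments and nonpositive covariances. Hence $\mathbb EA_k\lesssim1$ and $\operatorname{Var}A_k\lesssim2^{-k}$. It follows that $\mathbb EA\lesssim1+\sum_k2^{-k/2}\lesssim1$.

Let $N_j^*$ be the $j$th largest entry of $N$. At least $j/2$ of the $j$ largest entries have index $s>j/2$. Therefore
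$$\frac j2\,(N_j^*)^a\le\sum_{s>j/2}N_s^a\lesssim A\sum_{k:\,2^k>j/4}2^k(t/2^k)^{pa}\lesssim A\,j\,w_j^a .$$
Thus $N_j^*\lesssim A^{1/a}w_j$ for all $j$ simultaneously, and $Q(N)\lesssim A^{1/a}Q(w)$. Since $r\le a$, the claim follows. ∎

## 4 Asymptotic cases: general norms

Let $\mathcal F$ be a countable class of $\mu$-integrable functions, and let $1\le r<\infty$. For a random signed measure $\sigma$, put
$$\|\sigma\|=\Big(\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,d\sigma\Big|^r\Big)^{1/r}.$$
With $Y_s=\delta_{\xi_s}-\mu$, the unnormalized errors with and without copycats are
$$D_p(t)=t\,\|\nu_t-\mu\|,\qquad D_0(t)=\|Y_1+\dots+Y_t\| .$$

**Theorem 1.** *Assume $0<D_0(1)<\infty$.*

*(i) For all $t\ge c$, with constants depending only on $p,c,r$,*
$$D_p(t)\asymp\Big\|\sum_{s\le t}(t/s)^p\,Y_s\Big\| .$$

*(ii) Define*
$$p_c=\sup\Big\{\gamma\ge0:\ \sup_{1\le n\le t<\infty}\Big(\frac tn\Big)^\gamma\frac{D_0(n)}{D_0(t)}<\infty\Big\}.$$
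*If $p<p_c$, then $D_p(t)\asymp D_0(t)$. If $p>p_c$, then $D_p(t)/D_0(t)$ is unbounded.*

*(iii) Suppose $D_0(t)\asymp t^\gamma(\log et)^b$ with $0<\gamma<1$ and $b\in\mathbb R$. Then $p_c=\gamma$. For $p>\gamma$ we have $D_p(t)\asymp t^p$, and $t^{1-p}(\nu_t-\mu)$, viewed as a process indexed by $\mathcal F$, converges in $\|\cdot\|$.*

*In (ii) and (iii) the constants may also depend on $\mu$ and $\mathcal F$.*

*Proof.* Put $Q(x)=\|\sum x_sY_s\|$. This function is convex, homogeneous and invariant under permutations. As a function of $x_s$ it is smallest at $0$, by Jensen's inequality applied to $Y_s$. It is therefore nondecreasing on $[0,\infty)$, and $Q$ is a gauge. By (1), $D_p(t)^r=\mathbb EQ(N)^r$, so Lemma 3 proves (i).

Monotonicity and a dyadic decomposition, as in the multiplier inequalities of [22, Section 2.9], give
$$\max_{n\le t}\,(t/n)^pD_0(n)\le Q(w)\le\sum_{2^k\le t}(t/2^k)^pD_0(2^k).\tag{4}$$
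If $p<\gamma<p_c$, then $D_0(2^k)\lesssim(2^k/t)^\gamma D_0(t)$, and (4) gives $Q(w)\asymp D_0(t)$. If $D_p/D_0$ is bounded, the left side of (4) shows that $p\le p_c$. This proves (ii).

In (iii), the value of $p_c$ follows from its definition, and $D_p(t)\asymp t^p$ follows from (4). For fixed $s$, the ratio $N_s(t)/\prod_{u<t}(1+p/u)$ is a martingale from time $\max(s,c)$ on, bounded in every $L^a$. Hence $t^{-p}N_s(t)$ converges in $L^r$.

Choose $a\ge r$ with $1/a<p-\gamma$. The block $2^k\le s<2^{k+1}$ contributes to $t^{-p}\sum N_sY_s$ a term of norm at most
$$t^{-p}\Big(\mathbb E\max_{s\text{ in the block}}N_s^a\Big)^{1/a}D_0(2^k)\lesssim2^{k/a-kp}D_0(2^k).$$
This bound is summable and does not depend on $t$. The sequence is therefore Cauchy. ∎

Take two candidates with probabilities $q$ and $1-q$, let $\mathcal F$ contain the indicator of one of them, and let $r=2$. Then $Q(w)^2=q(1-q)\sum w_s^2$, and (2) gives the three phases of [2]. Since the constants in (i) are uniform, we can also sum over candidates.

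**Corollary 1.** *Let $\mathcal X$ be countable and $q_i=\mu(\{i\})$. With constants depending only on $p$ and $c$,*
$$\mathbb E\sum_i|\nu_t(\{i\})-q_i|\asymp\frac1t\sum_i g_p\big(tq_i(1-q_i)\big).$$
*Here $g_p(x)=x$ for $x\le1$. For $x\ge1$, $g_p(x)$ equals $x^{1/2}$, $(x\log ex)^{1/2}$ or $x^p$ according as $p<1/2$, $p=1/2$ or $p>1/2$.*

*Proof.* Fix $i$ with $b=2q_i(1-q_i)>0$. Theorem 1(i), symmetrization and Khintchine's inequality give
$$t\,\mathbb E|\nu_t(\{i\})-q_i|\asymp I:=\mathbb E\Big(\sum w_s^2B_s\Big)^{1/2},$$
where the $B_s$ are independent Bernoulli variables with mean $b$. Put
$$k=\min(t,\lfloor1/b\rfloor),\qquad I_1=b\sum_{s\le k}w_s,\qquad I_2=\Big(b\sum_{k<s\le t}w_s^2\Big)^{1/2}.$$
Subadditivity of the square root and Jensen's inequality give $I\le I_1+I_2$. The probability that a given $s\le k$ is the only success among the first $k$ is at least $b/e$. Hence $I\ge I_1/e$.

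Suppose $k<t$. If $I_2<w_k$, then $I_2\le2I_1$. If $I_2\ge w_k$, the sum $V=\sum_{s>k}w_s^2B_s$ satisfies $\mathbb EV^2\le2(\mathbb EV)^2$, and the Paley–Zygmund inequality gives $I\gtrsim I_2$. In all cases $I\asymp I_1+I_2$, and evaluating the two sums gives $I_1+I_2\asymp g_p(tb)\asymp g_p(tb/2)$. ∎

For $n\ge2$ equally valued candidates and $t\ge n$, the three orders are $(n/t)^{1/2}$, $((n/t)\log(et/n))^{1/2}$ and $(n/t)^{1-p}$. For Zipf values $q_i\asymp i^{-z}$ with $1<z<2$, the threshold is $1/z$. The three orders are then $t^{1/z-1}$, $t^{1/z-1}\log t$ and $t^{p-1}$.

**Remark.** Suppose the first $c$ votes are prescribed candidates $x_i$ with $\|\delta_{x_i}-\mu\|<\infty$. Then Theorem 1(i) holds for $t>c$, with constants that also depend on the ratios $\|\delta_{x_i}-\mu\|/D_0(1)$. For the upper bound, the change in $t\nu_t$ has norm $O(t^p)$, and $Q(w)\ge t^pD_0(1)$. For the lower bound, centring conditionally on $N$ gives
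$$2D_p(t)\ge\Big\|\sum_{s>c}N_sY_s\Big\|\gtrsim Q\big((w_s1_{s>c})_s\big)\gtrsim Q(w).$$

## 5 Asymptotic cases: Wasserstein distances

We now let the candidates be positions in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, and let $\mu=\lambda$ be the uniform measure. Write $|x-y|$ for the torus distance and $\omega$ for the volume of the unit ball of $\mathbb R^d$. For $1\le r<\infty$, the cost $W_r^r(\nu,\lambda)$ is the least value of $\int|x-y|^r\,d\pi$ over couplings $\pi$ of $\nu$ and $\lambda$. Put
$$\alpha=\frac d{d-1},\qquad\beta=1+\frac rd,\qquad p_c=\min\Big\{\frac1\alpha,\frac1\beta\Big\}=\min\Big\{1-\frac1d,\ \frac d{d+r}\Big\}.$$

**Theorem 2.** *As $t\to\infty$, the cost $\mathbb EW_r^r(\nu_t,\lambda)$ is bounded above and below by constant multiples of the following quantities.*

| | $p<p_c$ | $p=p_c$ | $p>p_c$ |
|---|---|---|---|
| $d=2,\ r<2$ | $t^{-r/2}(\log t)^{r/2}$ | $t^{-r/2}(\log t)^{r}$ | $t^{-r(1-p)}$ |
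| $d=2,\ r=2$ | $t^{-1}\log t$ | $t^{-1}(\log t)^2$ | $t^{-2(1-p)}\log t$ |
| $d=2,\ r>2$ | $t^{-r/2}(\log t)^{r/2}$ | $t^{-r/2}(\log t)^{r/2}$ | $t^{-\beta(1-p)}$ |
| $d\ge3,\ r<\alpha$ | $t^{-r/d}$ | $t^{-r/d}(\log t)^{r/\alpha}$ | $t^{-r(1-p)}$ |
| $d\ge3,\ r=\alpha$ | $t^{-r/d}$ | $t^{-r/d}(\log t)^2$ | $t^{-r(1-p)}\log t$ |
| $d\ge3,\ r>\alpha$ | $t^{-r/d}$ | $t^{-r/d}\log t$ | $t^{-\beta(1-p)}$ |

For $r>\alpha$, define the finite constant
$$\kappa=\omega^{-r/d}\int_0^\infty\big(z^{1/d}-(z-1)_+^{1/d}\big)^r\,dz .$$
It is the cost of the radial map that sends Lebesgue measure on $\mathbb R^d$ to Lebesgue measure plus a unit atom.

**Theorem 3.** *Let $L_a$ be as in Lemma 2.*

*(i) For $d=r=2$,*
$$\mathbb EW_2^2(\nu_t,\lambda)\sim\frac1{4\pi}\times\begin{cases}(1-2p)^{-1}\,t^{-1}\log t,&p<1/2,\\ \frac34\,t^{-1}(\log t)^2,&p=1/2,\\ (1-p)\,(\mathbb EL_2)\,t^{2p-2}\log t,&p>1/2.\end{cases}$$

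*(ii) For $r>\alpha$ and $p>p_c$, we have $t^{\beta(1-p)}\,W_r^r(\nu_t,\lambda)\to\kappa L_\beta$ in $L^1$.*

*(iii) For $d\ge3$, $r>\alpha$ and $p=p_c$,*
$$\frac{t^{r/d}}{\log t}\,W_r^r(\nu_t,\lambda)\to\kappa\,\frac rd\,\Gamma\Big(1+\frac rd\Big)\quad\text{in }L^1 .$$

Both theorems follow from a statement about fixed masses. Let $m=(m_j)$ be a finite probability vector, with zero entries discarded. Put $\nu=\sum m_j\delta_{\xi_j}$ and $W_r=W_r(\nu,\lambda)$, where the $\xi_j$ are independent and uniform. Define
$$R=|m|_\alpha,\qquad\ell_j=m_j^{1/d},\qquad\rho_j=(m_j/R)^{1/(d-1)},\qquad S=\sum m_j^\beta=\sum m_j\ell_j^r .$$
Then $\sum\rho_j^d=1$ and $\sum m_j\ell_j^\alpha=R^\alpha$. Define also
$$\Lambda=\begin{cases}\big(\sum m_j^2\log(e/\rho_j)\big)^{1/2},&d=2,\\ R,&d\ge3,\end{cases}\qquad\Theta=\begin{cases}0,&r<\alpha,\\ \sum m_j^\alpha\log_+(\rho_j/\ell_j),&r=\alpha,\\ S,&r>\alpha.\end{cases}$$
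Note that $\Lambda\ge R$.

**Theorem 4.** *The following hold for every $m$ and every $\varepsilon>0$, with constants that do not depend on $m$.*

*(i) $\mathbb EW_r^r\asymp\Lambda^r+\Theta$.*

*(ii) If $r>\alpha$, then $\mathbb E|W_r^r-\kappa S|\le\varepsilon S+C_\varepsilon\Lambda^r$.*

*(iii) If $d=r=2$ and $H=\sum m_j^2\log(e/m_j)$, then $|\mathbb EW_2^2-H/(4\pi)|\le\varepsilon H+C_\varepsilon R^2$.*

Part (i) is proved in Appendices A and B, and parts (ii) and (iii) in Appendix C.

*Proof of Theorems 2 and 3.* We condition on $N$ and apply Theorem 4 with $m=N/t$. Put $x_s=N_s/w_s$. By Lemma 1, $\mathbb Ex_s^a\asymp1$ and $\mathbb E\,x_s^a|\log x_s|\lesssim1$ for every $a>0$.

*The term $\Lambda$.* The formula for $\Lambda$ defines a homogeneous function on all nonnegative vectors. By Theorem 4(i) with $r=1$ and Kantorovich–Rubinstein duality, it is comparable to the gauge of Section 4 for a countable dense class of 1-Lipschitz functions. Lemma 3 therefore gives
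$$\mathbb E\Lambda^r\asymp t^{-r}\Lambda(w)^r .\tag{5}$$
For $d\ge3$, $\Lambda(w)=|w|_\alpha$ is given by (2). For $d=2$, the ratio $|w|_2/w_s$ has order $s^pt^{1/2-p}$, $(s\log t)^{1/2}$ or $s^p$ according as $p<1/2$, $p=1/2$ or $p>1/2$. Accordingly $\Lambda(w)^2$ has order $t\log t$, $t(\log t)^2$ or $t^{2p}$. This proves the rows with $r<\alpha$.

*The case $r>\alpha$.* Here $\alpha<\beta<r$ and $S=t^{-\beta}Z_\beta(t)$, so $\mathbb ES\asymp t^{-\beta}\sum w_s^\beta$. By (5),
$$\mathbb E\Lambda^r=t^{-r\min(1/d,\,1-p)+o(1)}.$$
If $p>1/\beta$, then $\beta(1-p)<r\min(1/d,1-p)$, so $\mathbb E\Lambda^r=o(\mathbb ES)$. This also holds if $p=1/\beta$ and $d\ge3$, since then $\mathbb E\Lambda^r\asymp t^{-r/d}$ and $\mathbb ES\asymp t^{-r/d}\log t$. Theorem 4(ii) and Lemma 2 now give Theorem 3(ii) and (iii). In the remaining cases with $r>\alpha$ we have $\mathbb ES\lesssim\mathbb E\Lambda^r$, and (5) gives the entry in the table.

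*The case $d=r=2$.* We have $\mathbb ER^2\asymp t^{-2}\sum w_s^2$ and
$$t^2\,\mathbb EH=\sum_s\mathbb EN_s^2\,\log(t/w_s)+O\Big(\sum_sw_s^2\Big).$$
We evaluate the main sum in each phase.

* For $p<1/2$, we have $\sum w_s^2\log w_s=O(t)$. The sum is asymptotic to $\mathbb EZ_2(t)\log t$.
* For $p>1/2$, we have $\log(t/w_s)=(1-p)\log t+p\log s$ and $\sum w_s^2\log s=O(t^{2p})$. The sum is asymptotic to $(1-p)\,\mathbb EZ_2(t)\log t$.
* For $p=1/2$ and $s>c$, (3) gives $\mathbb EN_s^2=t/s+O(\sqrt{t/s})$. The sum is asymptotic to $\frac t2\sum_s(\log t+\log s)/s\sim\frac34t(\log t)^2$.

In each case $\mathbb ER^2=o(\mathbb EH)$. Theorem 4(iii) and Lemma 2 give Theorem 3(i) and the second row of the table.

*The case $d\ge3$, $r=\alpha$.* We have $(\rho_s/\ell_s)^{d-1}=\ell_s/R$. Hölder's inequality gives $R\ge t^{-1/d}$, so $\ell_s/R\le N_s^{1/d}$. Hence
$$\mathbb E\Theta\lesssim t^{-\alpha}\sum w_s^\alpha\log(ew_s).$$
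Together with (5), this proves all three upper bounds and the lower bound for $p<p_c$.

Let $p\ge p_c$ and $\bar R=|w|_\alpha/t=t^{p-1+o(1)}$. For $s\le t^{1-p}$ we have $w_s/t\ge t^{2(p-1)}$. When $N_s>0$, it follows that
$$\log(\ell_s/R)\ge\big((1-p)(1-2/d)-o(1)\big)\log t-|\log x_s|-R/\bar R ,$$
where the $o(1)$ is deterministic and does not depend on $s$. Lemma 3 and the Cauchy–Schwarz inequality give $\mathbb E[x_s^\alpha R/\bar R]\lesssim1$. For large $t$, therefore,
$$\mathbb E\Theta\gtrsim t^{-\alpha}\log t\sum_{s\le t^{1-p}}w_s^\alpha\asymp t^{-\alpha}\log t\sum_{s\le t}w_s^\alpha .$$
By (2), this matches the upper bounds. ∎

## 6 Concluding Remarks

The three phases found by Hisakado and Mori come from the sum $\sum(t/s)^{2p}$, and the value $1/2$ reflects the exponent $2$ in the variance. With many candidates the weights $(t/s)^p$ still govern the error, but the exponent depends on the distance. For $W_r$ on the torus it is $\max\{d/(d-1),\,1+r/d\}$, and the threshold is its reciprocal.

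Outside the cases of Theorem 3 we have determined the Wasserstein cost only up to constants. We have not treated non-uniform fundamental values for $W_r$ with $r>1$, or limit laws for general norms when $p\le p_c$.

## Appendix A

We prove the upper bound in Theorem 4(i). In the appendices, implicit constants depend only on $d$ and $r$. We use the following known facts.

**(F1)** Let $\sigma_0\ge b>0$ and $\sigma_1\ge0$ be densities on $\mathbb T^d$ with equal mass, and let $\operatorname{div}v=\sigma_1-\sigma_0$. Then
$$W_r(\sigma_0,\sigma_1)\le r\,b^{1/r-1}\|v\|_{L^r}.$$
If also $\sigma_1\ge b$, the factor $r$ may be omitted. This is the Benamou–Brenier bound along the linear interpolation; see [23, 24].

**(F2)** If two probability densities on $\mathbb T^d$ are at most $b$, then $\|\sigma_0-\sigma_1\|_{H^{-1}}\le b^{1/2}W_2(\sigma_0,\sigma_1)$. Here $\|f\|_{H^{-1}}=\|\nabla\Delta^{-1}f\|_{L^2}$. This is Loeper's inequality [25], in the form of [24, Theorem 5].

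**(F3)** Let $U_j$ be independent symmetric random vectors in $\mathbb R^d$. For $1\le r\le2$, $\mathbb E|\sum U_j|^r\le\sum\mathbb E|U_j|^r$. For $r>2$, Rosenthal's inequality [26] gives
$$\mathbb E\Big|\sum U_j\Big|^r\lesssim\sum\mathbb E|U_j|^r+\Big(\sum\mathbb E|U_j|^2\Big)^{r/2}.$$

**(F4)** The Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^4(\mathbb T^d)$. If $f$ is Lipschitz and $g=\mathcal M|\nabla f|$, then $|f(x)-f(y)|\lesssim|x-y|(g(x)+g(y))$ for all $x,y$; see [27].

Let $G$ be the Green function of the torus, with $\Delta G=\delta_0-1$ and $\int G=0$. It is even and smooth away from $0$. Near $0$ it differs from the Euclidean fundamental solution by a smooth function. In particular $|\nabla G(x)|\lesssim|x|^{1-d}$.

Let $K\ge1/2$ satisfy $K\ell_j\le1/2$ for all $j$. Let $B_j$ be the open ball with centre $\xi_j$ and radius $K\ell_j$. Put $\theta=1/(\omega K^d)$, so that $\theta\lambda(B_j)=m_j$. Define
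$$\sigma=\theta\sum_j1_{B_j},\qquad u_j=\nabla G*\theta1_{B(0,K\ell_j)},\qquad v=\sum_ju_j(\cdot-\xi_j).$$
Then $\operatorname{div}v=\sigma-1$, each $u_j$ is odd, and
$$|u_j(x)|\lesssim m_j\max(|x|,K\ell_j)^{1-d}.\tag{6}$$
We claim that, uniformly in $K$,
$$\mathbb E\|v\|_{L^r}^r\lesssim\Lambda^r+K^{-(r(d-1)-d)_+}\,\Theta.\tag{7}$$

The left side equals $\mathbb E|\sum u_j(\xi_j)|^r$. Split each summand into a far part, where $|\xi_j|\ge\rho_j$, and a near part, where $|\xi_j|<\rho_j$. Both parts are symmetric.

By (6), each far part is bounded by $Cm_j\rho_j^{1-d}=CR$. Its second moment is at most $Cm_j^2\log(e/\rho_j)$ if $d=2$, and at most $Cm_j^2\rho_j^{2-d}=CR^2\rho_j^d$ if $d\ge3$. These second moments sum to $O(\Lambda^2)$. The sum of the far parts therefore has $r$th moment $O(\Lambda^r)$, by Jensen's inequality for $r\le2$ and by (F3) for $r>2$.

For the near parts, $\sum\mathbb P(|\xi_j|<\rho_j)\le\omega$. By Hölder's inequality, the second term in Rosenthal's inequality is then at most a constant times the first. For every $r\ge1$, the $r$th moment of their sum is thus at most a constant times
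$$\sum_jm_j^r\int_0^{\rho_j}\max(y,K\ell_j)^{r(1-d)}y^{d-1}\,dy .$$
Up to a constant, the $j$th term is at most
$$R^r\rho_j^d\quad(r<\alpha),\qquad m_j^\alpha\big(1+\log_+(\rho_j/\ell_j)\big)\quad(r=\alpha),\qquad K^{d-r(d-1)}m_j^\beta\quad(r>\alpha).$$
This proves (7).

Now take $K=1/2$. Spreading each atom over its ball gives $W_r^r(\nu,\sigma)\le S$. For $r\le\alpha$, Jensen's inequality gives $S\le R^r$. By (F1), $W_r(\sigma,\lambda)\le r\|v\|_{L^r}$. Hence (7) yields $\mathbb EW_r^r\lesssim\Lambda^r+\Theta$.

## Appendix B

We prove the lower bound in Theorem 4(i). The main tool combines potentials for single atoms by taking their maximum.

**Lemma 4.** *Let $0\le\psi_j\le\varphi_j$ be continuous, compactly supported functions on $[0,\infty)$. Suppose that $\psi_j\le\psi_j(0)$, that $\psi_j=0$ on $[a_j,\infty)$, and that $\psi_j(y)-\varphi_j(x)\le|x-y|^r$ for all $x,y\ge0$. Then*
$$\mathbb EW_r^r\ge\Big(1-\omega\sum_ja_j^d\Big)\sum_jm_j\psi_j(0)-\sum_j\int_{\mathbb R^d}(\varphi_j-\psi_j)(|x|)\,dx .$$

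*Proof.* Put $\Psi=\max_j\psi_j(|\cdot-\xi_j|)$ and $\Phi=\max_j\varphi_j(|\cdot-\xi_j|)$. The triangle inequality gives $\Psi(y)-\Phi(x)\le|x-y|^r$. Hence
$$W_r^r\ge\sum_jm_j\Big(\Psi(\xi_j)-\int\Psi\,d\lambda\Big)-\int(\Phi-\Psi)\,d\lambda .$$
The last integral is at most $\sum_j\int_{\mathbb R^d}(\varphi_j-\psi_j)(|x|)\,dx$.

Let $\Psi^{(j)}$ be the maximum with index $j$ omitted, or $0$ if no index remains. Then
$$\Psi(\xi_j)\ge\Psi^{(j)}(\xi_j)+\psi_j(0)1_{\{\Psi^{(j)}(\xi_j)=0\}},\qquad\int\Psi\le\int\Psi^{(j)}+\omega a_j^d\psi_j(0).$$
Since $\xi_j$ is uniform and independent of $\Psi^{(j)}$, we have $\mathbb E\Psi^{(j)}(\xi_j)=\mathbb E\int\Psi^{(j)}$ and $\mathbb P(\Psi^{(j)}(\xi_j)>0)\le\omega\sum_{i\ne j}a_i^d$. Taking expectations proves the lemma. ∎

**Step 1: the term $R$.** Apply Lemma 4 with $r=1$ and $\psi_j(y)=\varphi_j(y)=(\eta\rho_j-y)_+$, where $\omega\eta^d=1/2$. Since $\sum m_j\rho_j=R$, we get $\mathbb EW_1\gtrsim R$. Hence $\mathbb EW_r^r\gtrsim R^r$ for all $r\ge1$.

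**Step 2: the term $\Theta$ for $r>\alpha$.** Every coupling assigns to atom $j$ a part of $\lambda$ of mass $m_j$. At least half of this mass lies at distance at least $(m_j/(2\omega))^{1/d}$ from $\xi_j$. Hence $W_r^r\gtrsim S$.

**Step 3: radial potentials.** Let $r>1$ and $A>0$. For $x,y\ge0$ define
$$h(y)=(y^d+1/\omega)^{1/d}-y,\qquad\tau(x)=(x^d-1/\omega)_+^{1/d},\qquad\chi_A(y)=r\int_y^Ah(z)^{r-1}dz,$$
$$\psi_A=(\chi_A)_+,\qquad\varphi_A(x)=\big(\chi_A(\tau(x))-(x-\tau(x))^r\big)_+ .$$
The function $y\mapsto\chi_A(y)-|x-y|^r$ decreases for $y>x$. For $y<x$ its derivative is $r\{(x-y)^{r-1}-h(y)^{r-1}\}$, which is positive exactly when $y<\tau(x)$. Its maximum is therefore attained at $\tau(x)$. It follows that $\psi_A(y)-\varphi_A(x)\le|x-y|^r$ and $\psi_A\le\varphi_A$.

The map $x\mapsto\tau(|x|)x/|x|$ sends Lebesgue measure on $\mathbb R^d$ to $\delta_0$ plus Lebesgue measure. Hence
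$$J(A):=\psi_A(0)-\int_{\mathbb R^d}(\varphi_A-\psi_A)(|x|)\,dx=\int_{\mathbb R^d}\min\big\{\psi_A(\tau(|x|)),\ (|x|-\tau(|x|))^r\big\}\,dx.\tag{8}$$
For $j$ in a set $I$, use the potentials $\ell_j^r\psi_{A_j}(\cdot/\ell_j)$ and $\ell_j^r\varphi_{A_j}(\cdot/\ell_j)$. Use zero potentials for the other atoms. Lemma 4 gives
$$\mathbb EW_r^r\ge\sum_{j\in I}m_j^\beta\big(J(A_j)-\zeta\,\psi_{A_j}(0)\big),\qquad\zeta=\omega\sum_{j\in I}A_j^dm_j.\tag{9}$$

**Step 4: the term $\Theta$ for $r=\alpha$.** We have $h(y)\asymp(1+y)^{1-d}$, so $h(y)^{\alpha-1}\asymp(1+y)^{-1}$. For $A\ge4$ this gives $\psi_A(0)\lesssim\log A$, and $\psi_A\gtrsim1$ on $[0,A/2]$. Changing variables by the radial map in (8), we get
$$J(A)\ge\int_{|y|\le A/2}\min\{\psi_A(|y|),h(|y|)^\alpha\}\,dy\gtrsim\int_{|y|\le A/2}\frac{dy}{(1+|y|)^d}\gtrsim\log A .$$
Take $A_j=\eta\rho_j/\ell_j$ and $I=\{j:A_j\ge4\}$, so that $\zeta\le\omega\eta^d$. For a small fixed $\eta$, (9) gives
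$$\mathbb EW_\alpha^\alpha\gtrsim\sum_{j\in I}m_j^\alpha\log A_j\ge\Theta-R^\alpha\log(4/\eta).$$
With Step 1, this proves $\mathbb EW_\alpha^\alpha\gtrsim\Theta$.

**Step 5: the term $\Lambda$ for $d=2$.** It suffices to prove $\mathbb EW_1\gtrsim\Lambda$. Put
$$f_j(x)=-m_j\log\max(|x|,\rho_j),\qquad f=\sum_jf_j(\cdot-\xi_j).$$
By independence,
$$\mathbb E\int f\,d(\nu-\lambda)=\sum_jm_j\Big(f_j(0)-\int f_j\Big)\ge\Lambda^2-CR^2 .$$
If $\Lambda^2\le2CR^2$, Step 1 applies. We may therefore assume that this expectation is at least $\Lambda^2/2$.

The fields $\nabla f_j$ are odd and bounded by $R$, and $\sum\int|\nabla f_j|^2\lesssim\Lambda^2$. By (F3), $\mathbb E\int|\nabla f|^4\lesssim\Lambda^4$. The same bound holds for the sum $f^{(j)}$ with term $j$ omitted. Put $g=\mathcal M|\nabla f|$. We have $g\le\mathcal M|\nabla f^{(j)}|+R$, and $f^{(j)}$ is independent of $\xi_j$. Hence (F4) gives
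$$\mathbb E\int g^4\,d(\lambda+\nu)\lesssim\Lambda^4.\tag{10}$$

Let $M>0$ and $U=\{g>M\Lambda\}$. By (F4), $f$ is $CM\Lambda$-Lipschitz outside $U$. Extend this restriction to a function $\tilde f$ on $\mathbb T^2$ with the same Lipschitz constant. The difference $f-\tilde f$ vanishes outside $U$. If $x$ or $y$ lies in $U$, then $\max(g(x),g(y))>M\Lambda$. For all $x,y$, therefore,
$$|(f-\tilde f)(x)-(f-\tilde f)(y)|\lesssim|x-y|\,\big((g1_U)(x)+(g1_U)(y)\big).$$
Integrate this against an optimal coupling for $W_{3/2}$. Hölder's inequality gives
$$\int f\,d(\nu-\lambda)\lesssim M\Lambda W_1+W_{3/2}\Big(\int_Ug^3\,d(\lambda+\nu)\Big)^{1/3}.$$
Appendix A gives $\mathbb EW_{3/2}^{3/2}\lesssim\Lambda^{3/2}$. By (10), the last integral has mean $O(\Lambda^3/M)$. Taking expectations and using Hölder's inequality again,
$$\Lambda^2\lesssim M\Lambda\,\mathbb EW_1+M^{-1/3}\Lambda^2 .$$
A large fixed $M$ gives $\mathbb EW_1\gtrsim\Lambda$. This completes the proof of Theorem 4(i).

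## Appendix C

We prove Theorem 4(ii) and (iii). We use the notation of Appendix A, with a large $K$ that depends only on $\varepsilon,d,r$ and satisfies $\theta\le1/2$. We may assume that $K\ell_j\le1/4$ for all $j$. Otherwise $\Lambda\ge R\ge(4K)^{-d}$, and both claims hold because $W_r$, $S$ and $H$ are bounded.

**Proof of (ii).** For $M\ge1$ put $I=\{j:\ell_j>MR\}$. Since $\sum m_j\ell_j^\alpha=R^\alpha$,
$$\sum_{j\in I}m_j\le M^{-\alpha},\qquad\sum_{j\notin I}m_j^\beta\le(MR)^r.\tag{11}$$

We begin with the lower bound. As $A\to\infty$, $\psi_A$ increases to the positive function $\chi_\infty$, which is finite because $r>\alpha$. The maximizing property of $\tau(x)$ gives
$$\chi_\infty(\tau(x))-(x-\tau(x))^r\ge\chi_\infty(x)>0 .$$
By (8) and monotone convergence, $J(A)\to\int_{\mathbb R^d}(|x|-\tau(|x|))^r\,dx=\kappa$. Use (9) with $A_j=A$ for $j\in I$, choosing first $A$ and then $M$ large. By (11),
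$$\mathbb EW_r^r\ge(\kappa-\varepsilon)S-C_\varepsilon R^r.\tag{12}$$

For the upper bound, order the atoms by decreasing mass. Call $j$ *good* if $j\in I$ and $B_j$ meets no $B_i$ with $i<j$. The good balls are disjoint. If $j\in I$, then every $i<j$ lies in $I$. By (11), the probability that such a $j$ is not good is at most $\omega(2K)^dM^{-\alpha}$. Put
$$\Xi=\sum_{j\text{ good}}\big(m_j\delta_{\xi_j}-\theta1_{B_j}\lambda\big).$$
We transport $\lambda$ to $\nu$ through the probability measures $\lambda+\Xi$ and $\sigma\lambda+\Xi$.

1. In each good ball, move the sphere enclosing volume $z$ radially to the sphere enclosing volume $(z-m_j)_+/(1-\theta)$. This sends $\lambda$ to $\lambda+\Xi$. For $z\le m_j/\theta$, the new volume lies between $(z-m_j)_+$ and $z$. The cost in this ball is thus at most $\kappa m_j^\beta$, and the total cost is at most $\kappa S$.
2. The measures $\lambda+\Xi$ and $\sigma\lambda+\Xi$ have the same atoms. Their densities differ by $\operatorname{div}v$, and the first density is at least $1/2$. By (F1), their distance is at most $2r\|v\|_{L^r}$.
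3. Collapsing the remaining balls to their centres gives $\nu$, at cost at most $K^r\sum_{j\text{ not good}}m_j^\beta$.

Thus $W_r\le(\kappa S)^{1/r}+X$, where $X\ge0$ and, by (7) and (11),
$$\mathbb EX^r\lesssim\big(K^{d-r(d-1)}+K^{r+d}M^{-\alpha}\big)S+\Lambda^r+(KMR)^r .$$
Use the inequality $(a+b)^r\le(1+\varepsilon)a^r+C_\varepsilon b^r$, and choose first $K$ and then $M$ large. After renaming $\varepsilon$, we obtain
$$\mathbb E(W_r^r-\kappa S)_+\le\varepsilon S+C_\varepsilon\Lambda^r .$$
Since $|z|=2z_+-z$, this and (12) prove (ii).

**Proof of (iii).** For $K\ell_j\le|x|\le1/4$, the mean value property gives $u_j(x)=m_j\{x/(2\pi|x|^2)+O(1)\}$. By (6), the rest of the torus contributes $O(m_j^2)$ to $\int|u_j|^2$. Since $v$ is a gradient,
$$\mathbb E\|\sigma-1\|_{H^{-1}}^2=\mathbb E\|v\|_{L^2}^2=\sum_j\int|u_j|^2=\frac H{4\pi}+O_K(R^2).\tag{13}$$

We compare this norm with $W_2$ by truncating $\sigma$. Fix $0<\eta<1/4$, and take $K\ge1$ so large that $\theta\le\eta/2$. Put
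$$F=(\sigma-1-\eta)_+-(1-\eta-\sigma)_+,\qquad\bar F=\int F,\qquad\hat\sigma=\sigma-F+\bar F .$$
We have $|\sigma-F-1|\le\eta$, and hence $|\bar F|\le\eta$. So $\hat\sigma$ is a probability density with $|\hat\sigma-1|\le2\eta$. We claim that, uniformly in $K$ and $\eta$,
$$\mathbb E\|F-\bar F\|_{H^{-1}}^2\lesssim\theta\eta^{-2}H.\tag{14}$$

Define $F^{(j)}$ in the same way as $F$, using $\sigma^{(j)}=\sigma-\theta1_{B_j}$ in place of $\sigma$. It does not depend on $\xi_j$. The difference $V_j=F-F^{(j)}$ satisfies
$$0\le V_j\le\theta\,1_{B_j}1_{\{|\sigma^{(j)}-1|>\eta/2\}}.$$
Since $m_j\le\theta$, we have $\mathbb E(\sigma^{(j)}(x)-1)^2\le\theta+m_j^2\le2\theta$. Independence and Chebyshev's inequality give $\mathbb E\int V_j\le8\theta\eta^{-2}m_j$.

Next, $|G(x)|\lesssim\log(e/|x|)$, and $B_j$ has radius at least $m_j^{1/2}$. Hence $|G|*\theta1_{B_j}\lesssim m_j\log(e/m_j)$ everywhere, and
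$$\Big\|V_j-\int V_j\Big\|_{H^{-1}}^2=-\iint G(x-y)V_j(x)V_j(y)\,dx\,dy\lesssim m_j\log(e/m_j)\int V_j .$$
By translation invariance, every nonzero Fourier coefficient of $F$ has mean zero. The Efron–Stein inequality, applied to each coefficient, bounds the left side of (14) by $\sum_j\mathbb E\|V_j-\int V_j\|_{H^{-1}}^2$. This proves (14).

We have $W_2(\nu,\sigma)\le KR$, and (F1) gives $W_2(\sigma,\hat\sigma)\lesssim\|F-\bar F\|_{H^{-1}}$. By (F1) and (F2),
$$(1+2\eta)^{-1/2}\|\hat\sigma-1\|_{H^{-1}}\le W_2(\hat\sigma,\lambda)\le(1-2\eta)^{-1/2}\|\hat\sigma-1\|_{H^{-1}} .$$
The triangle inequality now yields
$$\big|W_2-\|\sigma-1\|_{H^{-1}}\big|\lesssim\eta\|\sigma-1\|_{H^{-1}}+\|F-\bar F\|_{H^{-1}}+KR .$$
By (13) and (14), the right side has $L^2(\mathbb P)$ norm at most $C(\eta+\theta^{1/2}/\eta)H^{1/2}+C_KR$. Choose first $\eta$ small and then $K$ large. Together with (13), this proves (iii). ∎

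## References

[1] J. M. Keynes, *The General Theory of Employment, Interest and Money*, Macmillan (1936), Chapter 12.

[2] M. Hisakado and S. Mori, Phase transition and information cascade in a voting model, arXiv:0907.4818.

[3] C. C. Heyde, Asymptotics and criticality for a correlated Bernoulli process, *Aust. N. Z. J. Stat.* 46 (2004).

[4] G. M. Schütz and S. Trimper, Elephants can always remember, *Phys. Rev. E* 70 (2004), 045101.

[5] H. Guérin, L. Laulin, K. Raschel and T. Simon, On the limit law of the superdiffusive elephant random walk, arXiv:2409.06836.

[6] H. Murahara and G. Tokumitsu, Optimal rates in local and central limit theorems for the elephant random walk, arXiv:2610.35019.

[7] H. Trinas and G. Valle, A superdiffusive local limit theorem for the elephant random walk and the breakdown of log-concavity, arXiv:2609.14753.

[8] H. A. Simon, On a class of skew distribution functions, *Biometrika* 42 (1955).

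[9] J. Bertoin, How linear reinforcement affects Donsker's theorem for empirical processes, arXiv:2005.11986.

[10] S. Businger, The shark random swim (Lévy flight with memory), *J. Stat. Phys.* 172 (2018).

[11] J. Bertoin, Scaling exponents of step-reinforced random walks, *Probab. Theory Related Fields* 179 (2021).

[12] R. Kürsten, Random recursive trees and the elephant random walk, *Phys. Rev. E* 93 (2016), 032111.

[13] E. Baur and J. Bertoin, The fragmentation process of an infinite recursive tree and Ornstein–Uhlenbeck type processes, *Electron. J. Probab.* 20 (2015).

[14] M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, *Combinatorica* 4 (1984).

[15] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, Scaling hypothesis for the Euclidean bipartite matching problem, *Phys. Rev. E* 90 (2014), 012118.

[16] L. Ambrosio, F. Stra and D. Trevisan, A PDE approach to a 2-dimensional matching problem, *Probab. Theory Related Fields* 173 (2019).

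[17] V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan, Exact asymptotics for the 2D Euclidean random matching problem, arXiv:2609.08717.

[18] M. Goldman and D. Trevisan, Convergence of asymptotic costs for random Euclidean matching problems, arXiv:2009.04128.

[19] M. Huesmann, Optimal transport between random measures, *Ann. Inst. H. Poincaré Probab. Statist.* 52 (2016).

[20] S. Coste and M. Goldman, The Wasserstein cost of importance sampling, arXiv:2605.30055.

[21] S. Bobkov and M. Ledoux, A simple Fourier analytic proof of the AKT optimal matching theorem, *Ann. Appl. Probab.* 31 (2021).

[22] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer (1996).

[23] M. Ledoux, On optimal matching of Gaussian samples, *Zap. Nauchn. Sem. POMI* 457 (2017).

[24] R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance, arXiv:1104.4631.

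[25] G. Loeper, Uniqueness of the solution to the Vlasov–Poisson system with bounded density, *J. Math. Pures Appl.* 86 (2006).

[26] H. P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, *Israel J. Math.* 8 (1970).

[27] P. Hajłasz, Sobolev spaces on an arbitrary metric space, *Potential Anal.* 5 (1996).
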